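\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Ss}{\mathbb S}
\newcommand{\Hh}{\mathbb H}
\newcommand{\cH}{\mathcal H}
\newcommand{\ep}{\epsilon}
\newcommand{\T}{\intercal}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tD}{\widetilde D}

\begin{document}
\title{A short proof of the global stochastic maximum principle for fully coupled forward-backward stochastic systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.}
Hu, Ji and Xue \cite{Note} proved a global maximum principle for fully coupled forward-backward systems with an arbitrary control domain, a multi-dimensional forward state, a scalar backward state and a one-dimensional Brownian motion. They assume that the coefficients have bounded first and second derivatives, that the state equation and an algebraic equation are uniquely solvable, and that the first-order adjoint equation has bounded solutions, uniformly along spike variations. We give a short proof of this theorem that uses no variational equation. It rests on the stability of the first-order adjoint equation and on It\^o's formula for the exact increments of the state. We also treat their second theorem, in which the adjoint process $q$ is unbounded and the diffusion is linear in $z$. There we use their $L^\beta$-estimate and integrability assumptions, together with a uniqueness condition for a scalar linear BSDE that they leave implicit.

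\section{Introduction}

Peng's maximum principle \cite{Peng90} allows a nonconvex control domain and a controlled diffusion, at the price of a second adjoint equation. Its extension to costs defined by a backward stochastic differential equation (BSDE) was obtained by Hu \cite{Hu17}, after Yong \cite{Yong10} and Wu \cite{Wu13} had found conditions involving unknown parameters. Hu, Ji and Xue \cite{HJX} then studied the minimization of $J(u)=Y(0)$ for the fully coupled forward-backward system (FBSDE)
\begin{equation}\label{state}
\left\{\begin{aligned}
dX(t)&=b(t,X(t),Y(t),Z(t),u(t))\,dt+\sigma(t,X(t),Y(t),Z(t),u(t))\,dB(t),\\
dY(t)&=-g(t,X(t),Y(t),Z(t),u(t))\,dt+Z(t)\,dB(t),\\
X(0)&=x_0,\qquad Y(T)=\phi(X(T)),
\end{aligned}\right.
\end{equation}
under a weak coupling condition. In \cite{Note} they allowed $X$ to be multi-dimensional and replaced weak coupling by solvability assumptions. The main result there, Theorem 3.12, concerns the case of a bounded first-order adjoint pair $(p,q)$.

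Its proof expands the perturbed state to second order. Two coupled variational FBSDEs are solved and decoupled, three successive remainder systems are estimated, partly by reference to \cite{HJX}, and the cost is read off from an auxiliary BSDE. Extensions to quadratic generators \cite{HJXu} and to jumps \cite{WSS} build on the same scheme.

We prove that theorem (Theorem \ref{main} below, under Assumptions \ref{A1}--\ref{A5}) with neither variational equation. Let $(\xi,\eta,\zeta)$ be the exact increment of $(X,Y,Z)$ under a spike variation of length $\ep$. The argument has three ingredients.
\begin{enumerate}
\item Arguing by contradiction, we change the control only where all the data are bounded. The increments then have moments of every order, so error terms can be multiplied freely.
\item The increment is decoupled by an adjoint equation with averaged coefficients, whose solution is within $O(\sqrt\ep)$ of $(p,q)$ by the basic stability estimate for BSDEs. This expresses $\eta$ and $\zeta$ through $\xi$ up to $O(\ep)$, which is all we need to know about the perturbed state.
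\item With $P$ the second-order adjoint process, $\eta-\ip p\xi-\frac12\ip{P\xi}\xi$ solves a scalar linear BSDE. Its source term is the increment of the Hamiltonian up to $o(\ep)$, and its initial value is the increment of the cost.
\end{enumerate}
The only outside results used are the standard facts on Lipschitz SDEs and BSDEs recalled in Section 2.

The adjoint equations, the algebraic equation for the jump $\Delta$ of $Z$, the expansion around $\bar Z+\Delta$ and the use of a positive exponential weight come from \cite{Hu17,HJX,Note}. Lemma \ref{dec} is the computation in the appendix of \cite{Note}, read in the opposite direction. Working with exact increments goes back to Rozonoer \cite{Roz}. It was used for controlled diffusions by Mou and Yong \cite{MY}, and for jump diffusions, through a smooth random field, by Ma, Meng and Tang \cite{MMT}. Those works concern forward systems. For \eqref{state} one must also control $\zeta$ inside nonlinear coefficients, and this is the role of the second ingredient.

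Section 2 fixes the notation and Section 3 proves the main theorem. Section 4, which the main theorem does not need, treats unbounded $q$ under Assumptions \ref{B1}--\ref{B4}. The appendix contains two applications of It\^o's formula.

\section{Preliminaries and problem formulation}

Let $B$ be a Brownian motion on $(\Omega,\mathcal F,\mathbb P)$, with augmented natural filtration $(\mathcal F_t)_{0\le t\le T}$. As in the theorems of \cite{Note}, $B$ is one-dimensional. All processes are progressively measurable, and we often omit the time variable. We use the \emph{pathwise} norms
\[
\|f\|_\infty=\sup_{t\le T}|f(t)|,\qquad \|f\|_j=\Big(\int_0^T|f(t)|^j\,dt\Big)^{1/j},\quad j=1,2 .
\]
The space $\Ss^\beta$ consists of the continuous processes with $\|f\|_\infty\in L^\beta(\Omega)$, and $\Hh^\beta$ of the processes with $\|f\|_2\in L^\beta(\Omega)$.

For random variables depending on $\ep$, we write $R=O_\beta(\ep^\alpha)$ if $\ep^{-\alpha}R$ is bounded in $L^\beta(\Omega)$, and $R=o_\beta(\ep^\alpha)$ if it tends to zero there. Without the subscript, the statement is meant for every $\beta<\infty$. By H\"older's inequality, the symbols $O$ and $o$ then multiply in the usual way. Constants $C$ never depend on $\ep$.

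We recall two estimates, valid for every $\beta\ge2$.
\begin{itemize}
\item[(F)] If $dx=\mu\,dt+\lambda\,dB$, $x(0)=0$ and $|\mu|+|\lambda|\le C|x|+f$, then $\E\|x\|_\infty^\beta\le C_\beta\E\|f\|_2^\beta$.
\item[(B)] If $(y,z)\in\Ss^2\times\Hh^2$, $-dy=\mu\,dt-z\,dB$ and $|\mu|\le C(|y|+|z|)+f$, then
\[
\E\big[\|y\|_\infty^\beta+\|z\|_2^\beta\big]\le C_\beta\E\big[|y(T)|^\beta+\|f\|_1^\beta\big].
\]
\end{itemize}
The first follows from the Burkholder--Davis--Gundy and Gronwall inequalities. For the second, write $\mu$ as a linear function of $(y,z)$ with bounded coefficients plus a term dominated by $f$. Then apply the $L^\beta$ existence, uniqueness and a priori estimate for Lipschitz BSDEs \cite[Proposition 3.2 and Theorem 4.2]{BDHPS}.

\subsection{Problem formulation}

In \eqref{state}, $X,b,\sigma$ take values in $\R^n$ and $Y,Z,g,\phi$ are real. The coefficients $b,\sigma,g$ may depend progressively on $\omega$. The control domain is a nonempty set $U\subset\R^k$. A $U$-valued process $u$ is admissible if $\sup_t\E|u(t)|^8<\infty$, and the problem is to minimize $J(u)=Y(0)$ over admissible controls. We regard $\Theta=(X,Y,Z)$ as a column in $\R^{n+2}$ and write $e_z$ for the last coordinate vector.

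\section{Stochastic maximum principle}

\begin{assumption}\label{A1}
Each of $\psi=b,\sigma,g,\phi$ is twice differentiable in $(x,y,z)$. The function and these derivatives are continuous in $(x,y,z,u)$, the first and second derivatives are bounded, and $|\psi|\le L(1+|x|+|y|+|z|+|u|)$.
\end{assumption}

\begin{assumption}\label{A2}
For every admissible control, \eqref{state} has a unique solution in $\Ss^2\times\Ss^2\times\Hh^2$.
\end{assumption}

Fix an optimal control $\bar u$, with state $\bar\Theta=(\bar X,\bar Y,\bar Z)$. The Jacobian and the Hessian in $(x,y,z)$ are denoted by $D$ and $D^2$. A coefficient or derivative written without arguments is evaluated at $(t,\bar\Theta(t),\bar u(t))$, or at $\bar X(T)$ in the case of $\phi$. Put
\[
H(t,x,y,z,u,p,q)=g(t,x,y,z,u)+\ip p{b(t,x,y,z,u)}+\ip q{\sigma(t,x,y,z,u)},
\]
so that $DH=Dg+p^\T Db+q^\T D\sigma$ is a row vector. The first-order adjoint equation is
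\begin{equation}\label{adj1}
\begin{gathered}
-dp=(DH\,M)^\T dt-q\,dB,\qquad p(T)=\phi_x,\\
M=[I_{n\times n},p,K]^\T,\qquad K=\kappa\big(\sigma_x^\T p+\ip p{\sigma_y}p+q\big),\qquad \kappa=(1-\ip p{\sigma_z})^{-1}.
\end{gathered}
\end{equation}
Thus $Mx=(x,\ip px,\ip Kx)$ for $x\in\R^n$.

\begin{assumption}\label{A3}
Equation \eqref{adj1} has a solution for which $p$, $q$ and $\kappa$ are bounded.
\end{assumption}

\begin{assumption}\label{A4}
For every admissible $u$, there is a unique process $\Delta$ such that
\begin{equation}\label{alg}
\Delta=\ip{p}{\sigma(t,\bar\Theta+\Delta e_z,u)-\sigma(t,\bar\Theta,\bar u)} .
\end{equation}
\end{assumption}

Given $u$ and sets $E_\ep\subset[0,T]$ of measure $\ep$, let $u^\ep$ equal $u$ on $E_\ep$ and $\bar u$ elsewhere. Let $\Theta^\ep$ be its state, and set
\[
W=(\xi,\eta,\zeta)=\Theta^\ep-\bar\Theta,\qquad V=W-I_{E_\ep}\Delta e_z .
\]
The averaged coefficients are
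\begin{gather*}
\tD\psi=\int_0^1D\psi(t,\bar\Theta+\theta W,u^\ep)\,d\theta\quad(\psi=b,g),\qquad
\tilde\phi_x=\int_0^1\phi_x(\bar X(T)+\theta\xi(T))\,d\theta,\\
\tD\sigma=(\tilde\sigma_x,\tilde\sigma_y,\tilde\sigma_z)=\int_0^1D\sigma(t,\bar\Theta+I_{E_\ep}\Delta e_z+\theta V,u^\ep)\,d\theta .
\end{gather*}
The \emph{averaged version} of an equation is obtained by replacing $(Db,D\sigma,Dg,\phi_x)$ with $(\tD b,\tD\sigma,\tD g,\tilde\phi_x)$. Objects attached to the averaged version of \eqref{adj1} carry a superscript $\ep$.

\begin{assumption}\label{A5}
For every admissible $u$ and every family $(E_\ep)$, the averaged version of \eqref{adj1} has a solution for which $p^\ep$, $q^\ep$ and $\kappa^\ep$ are bounded uniformly in $\ep$.
\end{assumption}

\begin{remark}
These hypotheses are contained in those of \cite[Theorem 3.12]{Note}. Assumptions \ref{A1}, \ref{A2} and \ref{A4} are parts of Assumptions 3.1, 3.2 and 3.6 there. Assumption \ref{A5} is their Assumption 3.4, and Assumption \ref{A3} is its case $u=\bar u$. We read their Assumption 3.4 as it is used in their Lemmas 3.5 and 3.8: the bounds do not depend on $\ep$, and $K_1^\ep$ and $\gamma_2$ are formed from the averaged coefficients, as in their appendix. Their Assumption 3.3, on the solvability of linear FBSDEs, is not needed.
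\end{remark}

Define $c=\kappa H_z$ and $a=H_y+c\ip p{\sigma_y}$, and let $\gamma>0$ solve $d\gamma=\gamma(a\,dt+c\,dB)$, $\gamma(0)=1$. We say that a real It\^o process $R$ \emph{has source} $f$ if
\begin{equation}\label{source}
-dR=(aR+c\nu+f)\,dt-\nu\,dB
\end{equation}
for some $\nu$ with $\|\nu\|_2<\infty$ a.s. Equivalently, $\gamma R+\int_0^\cdot\gamma f\,dt$ is a local martingale. Lemma \ref{dec} computes the source of $\hat Y-\ip p{\hat X}$ whenever $\hat\Theta=(\hat X,\hat Y,\hat Z)$ satisfies a system of the form
\begin{equation}\label{lin}
\left\{\begin{aligned}
d\hat X&=(Db\,\hat\Theta+L_1)\,dt+(D\sigma\,\hat\Theta+L_2)\,dB,&\hat X(0)&=0,\\
d\hat Y&=-(Dg\,\hat\Theta+L_3)\,dt+\hat Z\,dB,&\hat Y(T)&=\ip{\phi_x}{\hat X(T)}+\varsigma .
\end{aligned}\right.
\end{equation}

We use only the following perturbations. Fix $v\in U$, let $\Delta$ now denote the solution of \eqref{alg} for the constant control $v$, and put
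\[
\delta\psi=\psi(t,\bar\Theta+\Delta e_z,v)-\psi(t,\bar\Theta,\bar u),\qquad\text{so that}\qquad\Delta=\ip p{\delta\sigma}.
\]
Let $\Gamma\subset[0,T]\times\Omega$ be a progressive set on which $\bar\Theta$, $\bar u$ and $\Delta$ are bounded. Take $u=v$ on $\Gamma$ and $u=\bar u$ off $\Gamma$. This control is admissible, and its solution of \eqref{alg} is $I_\Gamma\Delta$. With $\chi=I_\Gamma I_{E_\ep}$ we have
\[
V=W-\chi\Delta e_z,\qquad \|\chi\|_1\le\ep,\qquad \|\chi\|_2\le\sqrt\ep .
\]
Finally, write $\hat\psi=\psi(t,\Theta^\ep,u^\ep)-\psi(t,\bar\Theta,\bar u)$. Assumptions \ref{A1}--\ref{A5} are in force for the rest of this section.

\subsection{First-order expansion}

\begin{lemma}\label{first}
We have
\[
\|\xi\|_\infty+\|V\|_2=O(\sqrt\ep),\qquad \|V-M\xi\|_2=O(\ep).
\]
\end{lemma}

\begin{proof}
By the definition of the averages, $W$ solves the averaged version of \eqref{lin} with $\varsigma=0$ and
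\begin{equation}\label{data}
L_1=\big(b(t,\bar\Theta,v)-b\big)\chi,\qquad L_2=(\delta\sigma-\tilde\sigma_z\Delta)\chi,\qquad L_3=\big(g(t,\bar\Theta,v)-g\big)\chi .
\end{equation}
Each of these is bounded by $C\chi$. By Lemma \ref{dec}, $\varphi=\eta-\ip{p^\ep}\xi$ and its diffusion coefficient $\nu$ lie in $\Ss^2\times\Hh^2$ and solve a linear BSDE with bounded coefficients, zero terminal value and source bounded by $C\chi$. Hence (B) gives
\[
\|\varphi\|_\infty+\|\nu\|_2=O(\ep).
\]
Since $\Delta=\ip p{\delta\sigma}$, we have $\kappa^\ep\ip{p^\ep}{L_2}=\chi\Delta+\chi\kappa^\ep\ip{p^\ep-p}{\delta\sigma}$. So \eqref{decZ} yields
\begin{equation}\label{key}
|V-M^\ep\xi|\le C\big(|\varphi|+|\nu|+\chi|p^\ep-p|\big).
\end{equation}
In particular, $|V|\le C(|\xi|+|\varphi|+|\nu|+\chi)$. The drift and diffusion of $\xi$ are bounded by $C(|V|+\chi)$, so (F) proves the first assertion.

It remains to compare the two adjoint equations. Where $\chi=0$ we use the bound on the second derivatives, and where $\chi=1$ the bound on the first derivatives, to get
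\begin{equation}\label{coef}
|\tD\psi-D\psi|\le C(|V|+\chi)\quad(\psi=b,\sigma,g),\qquad |\tilde\phi_x-\phi_x|\le C|\xi(T)| .
\end{equation}
Both $M$ and the generator of \eqref{adj1} are polynomials in the bounded quantities $p,q,\kappa,Db,D\sigma,Dg$, and
\[
\kappa^\ep-\kappa=\kappa^\ep\kappa\big(\ip{p^\ep}{\tilde\sigma_z}-\ip p{\sigma_z}\big).
\]
Therefore $M^\ep-M$ and the difference of the two generators are bounded by $C(|p^\ep-p|+|q^\ep-q|+|V|+\chi)$. Applying (B) to $p^\ep-p$ gives
\[
\|p^\ep-p\|_\infty+\|q^\ep-q\|_2=O(\sqrt\ep),\qquad\text{and so}\qquad\|M^\ep-M\|_2=O(\sqrt\ep).
\]
Now \eqref{key} shows that $\|V-M\xi\|_2\le\|V-M^\ep\xi\|_2+\|M^\ep-M\|_2\|\xi\|_\infty=O(\ep)$.
\end{proof}

\subsection{Second-order expansion}

Only the coefficients are expanded. For $\psi=b,\sigma,g$, define $w_\psi$ and $r_\psi$, and then $r_\phi$, by
\begin{align}
\hat\psi&=\chi\,\delta\psi+D\psi\,M\xi+w_\psi,\label{tay1}\\
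\hat\psi&=\chi\,\delta\psi+D\psi\,V+\tfrac12D^2\psi(M\xi,M\xi)+r_\psi,\label{tay2}\\
\eta(T)&=\ip{\phi_x}{\xi(T)}+\tfrac12\ip{\phi_{xx}\xi(T)}{\xi(T)}+r_\phi .\label{tay3}
\end{align}

\begin{lemma}\label{second}
We have $\|w_\psi\|_2=O(\ep)$ and $\|r_\psi\|_1+|r_\phi|=o(\ep)$.
\end{lemma}

\begin{proof}
Put $\Theta^\Delta=\bar\Theta+\chi\Delta e_z$. Then
\[
\hat\psi-\chi\,\delta\psi=\psi(t,\Theta^\Delta+V,u^\ep)-\psi(t,\Theta^\Delta,u^\ep),\qquad |D\psi(t,\Theta^\Delta,u^\ep)-D\psi|\le C\chi .
\]
Replacing $V$ by $M\xi$ and expanding to first order gives $|w_\psi|\le C(|V-M\xi|+|\xi|^2+\chi|\xi|)$. The first claim follows from Lemma \ref{first}.

Taylor's formula of order two at $\Theta^\Delta$, with integral remainder, gives
\begin{equation}\label{rem}
|r_\psi|\le C\chi|V|+C|V-M\xi|\,(|V|+|M\xi|)+\rho\,|M\xi|^2,
\end{equation}
where
\[
\rho=\sum_{\psi=b,\sigma,g}\int_0^1\big|D^2\psi(t,\Theta^\Delta+\theta V,u^\ep)-D^2\psi\big|\,d\theta .
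\]
We have $\|\chi V\|_1\le\sqrt\ep\,\|V-M\xi\|_2+C\ep\|\xi\|_\infty$. By Lemma \ref{first} and the Cauchy--Schwarz inequality, the first two terms of \eqref{rem} thus have time integrals $O(\ep^{3/2})$. The process $\rho$ is bounded. It tends to zero in $dt\otimes d\mathbb P$-measure, because $V$ and $\chi$ do and $D^2\psi$ is continuous. So the last term has time integral at most $C\|\rho\|_1\|\xi\|_\infty^2=o(\ep)$. Likewise,
\[
|r_\phi|\le|\xi(T)|^2\int_0^1\big|\phi_{xx}(\bar X(T)+\theta\xi(T))-\phi_{xx}\big|\,d\theta=o(\ep).\qedhere
\]
\end{proof}

\subsection{Maximum principle}

Set
\[
F=Db\,M,\qquad S=D\sigma\,M,\qquad N=M^\T\Big(D^2H+c\sum_{i=1}^np_iD^2\sigma^i\Big)M .
\]
The second-order adjoint equation is
\begin{equation}\label{adj2}
\left\{\begin{aligned}
-dP&=\big\{S^\T PS+PF+F^\T P+(Q+cP)S+S^\T(Q+cP)+aP+cQ+N\big\}\,dt-Q\,dB,\\
P(T)&=\phi_{xx}.
\end{aligned}\right.
\end{equation}
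It is linear with bounded data, so it has a unique solution, which lies in $\Ss^\beta\times\Hh^\beta$ for every $\beta$. By uniqueness, $P$ and $Q$ are symmetric.

This is the equation of \cite{Note} with the term $H_zK_2$ written out, namely with
\[
K_2=\kappa\Big\{\ip p{\sigma_y}P+S^\T P+PS+Q+M^\T\sum_ip_iD^2\sigma^i\,M\Big\}.
\]
The first summand is misprinted there as $\sigma_yp^\T P$, which is the same thing when $n=1$. It arises from the term $\ip p{\sigma_y}Y_2$ of $Z_2$ in their Lemma 3.11, so the factor is the scalar $\ip p{\sigma_y}$.

The generalized Hamiltonian is
\begin{gather*}
\cH(t,x,y,z,v,p,q,P)=H(t,x,y,z+\Delta(t),v,p,q)+\tfrac12\ip{P\Sigma}\Sigma,\\
\Sigma=\sigma(t,x,y,z+\Delta(t),v)-\sigma(t,\bar\Theta(t),\bar u(t)),
\end{gather*}
where $\Delta$ solves \eqref{alg} for the control $v$. Since $\Delta=0$ for the control $\bar u$, the increment of $\cH$ from $\bar u(t)$ to $v$ along $(\bar\Theta,p,q,P)$ is
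\[
\delta\cH=\delta H+\tfrac12\ip{P\delta\sigma}{\delta\sigma},\qquad \delta H=\delta g+\ip p{\delta b}+\ip q{\delta\sigma}.
\]

\begin{lemma}\label{cost}
If $P$ and $Q$ are also bounded on $\Gamma$, then
\begin{equation}\label{expansion}
J(u^\ep)-J(\bar u)=\E\int_0^T\gamma\,\chi\,\delta\cH\,dt+o(\ep).
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{tay2}, $W$ satisfies \eqref{lin} with $L_1,L_2,L_3$ equal to
\[
\chi(\delta\psi-\psi_z\Delta)+\tfrac12D^2\psi(M\xi,M\xi)+r_\psi,\qquad\psi=b,\sigma,g,
\]
respectively. By Lemma \ref{dec}, $\eta-\ip p\xi$ therefore has source
\begin{equation}\label{src1}
\chi\,\delta H+\tfrac12\ip{N\xi}\xi+r,\qquad r=r_g+\ip p{r_b}+\ip{q+cp}{r_\sigma}.
\end{equation}
Indeed, the remaining multiple of $\chi$ is $c\ip p{\delta\sigma}-(H_z+c\ip p{\sigma_z})\Delta=c\Delta-c\Delta=0$.

By \eqref{tay1}, Lemma \ref{quad} applies to $\xi$ with $\ell_1=\chi\,\delta b+w_b$ and $\ell_2=\chi\,\delta\sigma+w_\sigma$. On subtracting, the terms containing $N$ cancel, and
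\[
R=\eta-\ip p\xi-\tfrac12\ip{P\xi}\xi
\]
has source $\chi\,\delta\cH+r+r'$, where
\[
r'=\ip{P\xi}{\ell_1}+\ip{(PS+Q+cP)\xi}{\ell_2}+\chi\ip{P\delta\sigma}{w_\sigma}+\tfrac12\ip{Pw_\sigma}{w_\sigma}.
\]
With $w=|w_b|+|w_\sigma|$,
\[
|r'|\le C\chi(|\xi|+w)+C(|P|+|Q|)\,|\xi|\,w+C|P|\,w^2 .
\]
Lemmas \ref{first} and \ref{second} give $\|r'\|_1=O(\ep^{3/2})$ and $\|r\|_1=o(\ep)$.

Now $R(0)=J(u^\ep)-J(\bar u)$, and $R(T)=r_\phi$ by \eqref{tay3}. We have $R\in\Ss^2$, and $\gamma\in\Ss^2$ because $a$ and $c$ are bounded. The local martingale associated with \eqref{source} is thus dominated by an integrable variable, and
\[
R(0)=\E\Big[\gamma(T)r_\phi+\int_0^T\gamma\,(\chi\,\delta\cH+r+r')\,dt\Big].
\]
This is \eqref{expansion}.
\end{proof}

\begin{theorem}\label{main}
Let $\bar u$ be optimal and let Assumptions \ref{A1}--\ref{A5} hold. Let $(p,q)$ and $(P,Q)$ be the solutions of \eqref{adj1} and \eqref{adj2}. Then for every $v\in U$,
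\begin{equation}\label{mp}
\cH(t,\bar\Theta(t),v,p(t),q(t),P(t))\ge\cH(t,\bar\Theta(t),\bar u(t),p(t),q(t),P(t))\qquad\text{a.e., a.s.}
\end{equation}
\end{theorem}

\begin{proof}
Suppose that \eqref{mp} fails for some $v$. For $m$ large enough, the set
\[
\Gamma=\big\{\delta\cH<0,\ \ |\bar\Theta|+|\bar u|+|\Delta|+|P|+|Q|\le m\big\}
\]
has positive measure. Hence $\E\int_0^T\gamma I_\Gamma\,\delta\cH\,dt=-\lambda T$ for some $\lambda>0$. For $\ep=T/j$, divide $[0,T]$ into $j$ intervals of length $\ep$. At least one of them contributes $-\lambda\ep$ or less to this integral; take it as $E_\ep$. Lemma \ref{cost} gives $J(u^\ep)-J(\bar u)\le-\lambda\ep+o(\ep)$. This is negative for large $j$, contrary to optimality.
\end{proof}

\section{The case when $q$ is unbounded}

We keep Assumptions \ref{A1}, \ref{A2} and \ref{A4}, and replace Assumptions \ref{A3} and \ref{A5} by the following four. Write $\|\hat\Theta\|_*=\|\hat X\|_\infty+\|\hat Y\|_\infty+\|\hat Z\|_2$.

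\begin{assumption}\label{B1}
$\sigma(t,x,y,z,u)=A(t)z+\sigma_1(t,x,y,u)$.
\end{assumption}

\begin{assumption}\label{B2}
Equation \eqref{adj1} has a solution with $p$ and $\kappa$ bounded and $q\in\Hh^2$.
\end{assumption}

\begin{assumption}\label{B3}
For every admissible $u$, every family $(E_\ep)$ and every $\beta\in[2,6]$, the averaged version of \eqref{lin} has a unique solution in $\Ss^\beta\times\Ss^\beta\times\Hh^\beta$ whenever the right side below is finite, and
\[
\E\|\hat\Theta\|_*^\beta\le C\,\E\big[\|L_1\|_1^\beta+\|L_2\|_2^\beta+\|L_3\|_1^\beta+|\varsigma|^\beta\big].
\]
\end{assumption}

The case $u=\bar u$ covers \eqref{lin} itself. For the perturbations of Section 3, let $x$ solve
\begin{equation}\label{xeq}
dx=Fx\,dt+(Sx+\chi\,\delta\sigma)\,dB,\qquad x(0)=0 .
\end{equation}

\begin{assumption}\label{B4}
\textup{(i)} Equation \eqref{adj2} has a solution $(P,Q)$, and for each of these perturbations $x$ and $\ip{Px}x$ belong to $\Ss^2$.

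\textup{(ii)} The only process in $\Ss^2$ with source zero and terminal value zero is the zero process.
\end{assumption}

Assumptions \ref{B1}--\ref{B3} are parts of Assumptions 4.1--4.3 of \cite{Note}. Condition (ii) is not listed there. That paper speaks of the solution $\hat Y$ of its auxiliary BSDE without naming a class. This BSDE is \eqref{source} with terminal value zero, once $g_z$ in its two coefficients is corrected to $H_z$. We understand it to be uniquely solvable in $\Ss^2$, which gives (ii). Condition (i) then follows from their Assumption 4.4 and the hypotheses of their Lemma 4.8, the existence of $(P,Q)$ being part of their setting. We prove \cite[Theorem 4.9]{Note} in this reading and make no claim without (ii). Note that (ii) holds whenever $\gamma\in\Ss^2$.

Passing to symmetric parts changes neither \eqref{adj2} nor $\cH$, so we take $P$ and $Q$ symmetric. We choose $\Gamma$ so that $q$, $P$, $Q$ and $\sup_{s\le t}|\log\gamma(s)|$ are bounded on it as well. The next lemma is the first-order estimate of \cite{HJX,Note} for such perturbations.

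\begin{lemma}\label{firstU}
Under the assumptions of this section,
\[
\|V\|_*+\|Mx\|_*=O_6(\sqrt\ep),\qquad\|V-Mx\|_*=O_3(\ep).
\]
\end{lemma}

\begin{proof}
Since $K=q+S^\T p$ and $\Delta=\ip p{\delta\sigma}$, It\^o's formula gives
\[
d\ip px=-\big(Dg\,Mx-\chi\ip q{\delta\sigma}\big)\,dt+\big(\ip Kx+\chi\Delta\big)\,dB .
\]
So $W_1=Mx+\chi\Delta e_z$ satisfies \eqref{lin} with $\varsigma=0$ and all $L_i$ bounded by $C\chi$. Its first two components lie in $\Ss^2$. Its last component $z_1$ lies in $\Hh^2$: apply It\^o's formula to $\ip px^2$ with localization, using the bound $C(1+|x|+|z_1|)$ on the drift above. Assumption \ref{B3}, applied to $W_1$ and, through \eqref{data}, to $W$, proves the first estimate.

The difference $W-W_1=V-Mx$ solves the averaged version of \eqref{lin}. By \eqref{coef}, its data satisfy
\begin{gather*}
|L_1|+|L_3|\le C(|V|+\chi)|Mx|+C\chi,\qquad|\varsigma|\le C|\xi(T)||x(T)|,\\
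|L_2|=|(\tD\sigma-D\sigma)Mx|\le C(|V|+\chi)|x| .
\end{gather*}
The last bound holds because $\tilde\sigma_z=\sigma_z=A$, so that $K$ does not appear. Assumption \ref{B3} with $\beta=3$ proves the second estimate.
\end{proof}

\begin{theorem}\label{mainU}
Let $\bar u$ be optimal and let Assumptions \ref{A1}, \ref{A2}, \ref{A4} and \ref{B1}--\ref{B4} hold. Then \eqref{mp} holds for every $v\in U$.
\end{theorem}

\begin{proof}
It suffices to prove \eqref{expansion}, since the additional bounds on $\Gamma$ can be included in the proof of Theorem \ref{main}.

Define $r_\psi$ and $r_\phi$ by \eqref{tay2} and \eqref{tay3} with $x$ in place of $\xi$ in the quadratic terms. Then \eqref{rem} holds with $Mx$ in place of $M\xi$. By Lemma \ref{firstU} and the boundedness of $M$ on $\Gamma$, its first two terms have time integrals $O_2(\ep^{3/2})$. The integral of the third is $O_3(\ep)$. It is also at most $\|x\|_\infty^2\int_0^T\rho|M|^2dt$, and the last factor tends to zero in $L^1(\Omega)$ by dominated convergence, as $M\in\Hh^2$. Divided by $\ep$, the integral is therefore bounded in $L^3$ and tends to zero in probability, so it is $o_2(\ep)$.

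The Hessian of $\sigma$ involves only the variables $(x,y)$, so
\[
\|(1-\chi)r_\sigma\|_2\le C\|V-Mx\|_*\big(\|V\|_*+\|Mx\|_*\big)+C\|\rho\|_2\|x\|_\infty^2 .
\]
The same bound holds for $|r_\phi|$, with $\|\rho\|_2$ replaced by the integral at the end of the proof of Lemma \ref{second}. Altogether,
\begin{equation}\label{remU}
\|r_\psi\|_1+\|(1-\chi)r_\sigma\|_2+|r_\phi|=o_2(\ep).
\end{equation}

Let $R=\eta-\ip p\xi-\frac12\ip{Px}x$, which lies in $\Ss^2$. By \eqref{src1}, with $x$ in the quadratic term, and Lemma \ref{quad} applied to \eqref{xeq}, it has terminal value $r_\phi$ and source $\chi\,\delta\cH+r+r'$. Here $r'=\chi\ip{(PS+Q+cP)x}{\delta\sigma}$, so $|r'|\le C\chi|x|$.

We split $R$ into two parts. First solve \eqref{lin} with
\[
L_1=0,\quad L_2=(1-\chi)r_\sigma,\quad L_3=r_g+\ip p{r_b}+\chi\ip{q+cp}{r_\sigma}+r',\quad\varsigma=r_\phi .
\]
By Lemma \ref{dec}, $R_1=\hat Y-\ip p{\hat X}\in\Ss^2$ has source $r+r'$ and terminal value $r_\phi$. By \eqref{remU} and Assumption \ref{B3}, $R_1(0)=o(\ep)$. Next,
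\[
R_2(t)=\gamma(t)^{-1}\,\E\Big[\int_t^T\gamma\,\chi\,\delta\cH\,ds\ \Big|\ \mathcal F_t\Big]
\]
has source $\chi\,\delta\cH$ and terminal value zero. It is bounded, because it vanishes once $\sup_{s\le t}|\log\gamma(s)|$ exceeds its bound on $\Gamma$. Assumption \ref{B4}(ii) gives $R=R_1+R_2$, and at $t=0$ this is \eqref{expansion}.
\end{proof}

\section{Appendix}

Both lemmas are pathwise identities and do not require $q$ to be bounded.

\subsection{Decoupling a linear FBSDE}

\begin{lemma}\label{dec}
Let $(p,q)$ solve \eqref{adj1} and let $\hat\Theta$ satisfy \eqref{lin}. Then $\varphi=\hat Y-\ip p{\hat X}$ has terminal value $\varsigma$, diffusion coefficient $\nu=\hat Z-\ip q{\hat X}-\ip p{D\sigma\,\hat\Theta+L_2}$ and source
\[
L_3+\ip p{L_1}+\ip{q+cp}{L_2}.
\]
Moreover,
\begin{equation}\label{decZ}
\hat\Theta-M\hat X=\Big(0,\ \varphi,\ \kappa\big[\nu+\ip p{\sigma_y}\varphi+\ip p{L_2}\big]\Big).
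\end{equation}
The same holds for the averaged versions, with $p^\ep,q^\ep,\kappa^\ep,M^\ep,a^\ep,c^\ep$.
\end{lemma}

\begin{proof}
It\^o's formula gives the stated $\nu$ and
\[
-d\varphi=\big[DH\,(\hat\Theta-M\hat X)+L_3+\ip p{L_1}+\ip q{L_2}\big]\,dt-\nu\,dB .
\]
Write $\hat\Theta-M\hat X=(0,\varphi,h)$, where $h=\hat Z-\ip K{\hat X}$. The definition of $K$ says that $K=q+(D\sigma\,M)^\T p$. Hence
\[
\nu=h-\ip p{\sigma_y\varphi+\sigma_zh+L_2},
\]
and solving for $h$ gives \eqref{decZ}. Consequently,
\[
DH\,(\hat\Theta-M\hat X)=H_y\varphi+H_zh=a\varphi+c\nu+c\ip p{L_2},
\]
which identifies the source. The computation uses no special property of the coefficients, so it applies to the averaged ones too.
\end{proof}

\subsection{The quadratic term}

\begin{lemma}\label{quad}
Let $(P,Q)$ be a symmetric solution of \eqref{adj2}, and let $dx=(Fx+\ell_1)\,dt+(Sx+\ell_2)\,dB$. Then $\frac12\ip{Px}x$ has source
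\[
\tfrac12\ip{Nx}x-\ip{Px}{\ell_1}-\ip{(PS+Q+cP)x}{\ell_2}-\tfrac12\ip{P\ell_2}{\ell_2}.
\]
\end{lemma}

\begin{proof}
Put $\mu=Fx+\ell_1$ and $\lambda=Sx+\ell_2$, and let $G$ be the generator in \eqref{adj2}. The diffusion coefficient of $\frac12\ip{Px}x$ is $\frac12\ip{Qx}x+\ip{Px}\lambda$. Its drift is
\[
-\tfrac12\ip{Gx}x+\ip{Px}\mu+\ip{Qx}\lambda+\tfrac12\ip{P\lambda}\lambda .
\]
By \eqref{source}, its source is
\[
\tfrac12\ip{(G-aP-cQ)x}x-\ip{Px}\mu-\ip{(Q+cP)x}\lambda-\tfrac12\ip{P\lambda}\lambda .
\]
Substitute $\mu$ and $\lambda$. By the definition of $G$, the terms free of $\ell_1$ and $\ell_2$ add up to $\frac12\ip{Nx}x$, and the others are as stated.
\end{proof}

\end{document}
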